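# Contrastive Learning of Blended Topics: A Sharp Threshold for Spectral Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

In many contrastive analyses, the background is present inside every foreground observation. Zou, Hsu, Parkes and Adams proposed a topic model for this situation, in which each foreground document blends one of $k$ foreground topics with one of $m$ background topics. They recover the foreground topics from third-order foreground moments and second-order background moments, provided that the two kinds of topics use disjoint sets of words. This paper determines when that condition can be dropped. We assume that $k,m\ge2$, the topics are linearly independent, every pair of topics has positive weight, and the blending proportion is known. If $k\ge m$ and foreground topics may put a small mass $\eta$ on background words, then the best worst-case $\ell_1$ error attainable from these moments is exactly $\eta$. No method improves on discarding the shared words. If $k<m$, the same moments determine the whole model, whatever the overlap, and a spectral algorithm learns it with polynomial time and sample size. For $m\ge3$, the pair weights that defeat this algorithm form a null set. We also find the minimal moment orders for all $k,m\ge2$. Finally, with two background topics, learning from three-word documents can require exponentially many samples even when the background is known.

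## 1 Introduction

Contrastive learning uses a background data set to isolate the structure that is special to a foreground data set. In the main model of Zou, Hsu, Parkes and Adams [1], each foreground document has a single topic, and unwanted topics are removed by subtracting moments. Often, however, the unwanted material is spread through every document. A scientific article combines its subject with the house style of a journal, and a tissue sample combines a disease signal with the signature of a laboratory. The two ingredients are usually dependent, since some subjects favor some journals.

Appendix E of [1] proposes a model for such data. The word distribution of a document is a fixed blend of a foreground topic and a background topic, drawn from an arbitrary joint distribution. The estimator given there projects away the range of the background second moment and then decomposes the foreground third moment. It returns the foreground topics when their supports are disjoint from those of the background topics. In general it returns only their projections, and its authors leave better estimators as an open direction. Real topics share words, so it is natural to ask: *Is the lost part of a topic still present in the moments?*

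The answer depends on which side has more topics. One might expect a small background to be the easy case, but the reverse is true.

**Our contributions.** We work with $k\ge2$ foreground and $m\ge2$ background topics that are linearly independent and have positive pair weights. For every $k\ge m$, we construct two models with identical moments whose foreground topics put a small overlapping mass on disjoint sets of words. This gives the exact minimax error at small overlap (Section 3). For every $k<m$, we show that the missing information solves a linear system with an explicit bound on its conditioning. This gives a spectral estimator that needs no assumption on supports (Section 4). We then determine exactly which higher moments repair the hard cases (Section 5).

## 2 Contrastive learning with blended topics

Fix integers $k,m\ge2$ and a proportion $\alpha\in(0,1)$, all known to the learner, and put $\beta:=1-\alpha$. A *model* on a vocabulary of $D$ words is specified as follows.

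- The foreground topics $\mu_1,\dots,\mu_k$ and the background topics $\nu_1,\dots,\nu_m$ are $k+m$ linearly independent probability vectors in $\mathbb R^D$.
- A foreground document draws a pair $(S,T)$ with probabilities $w_{st}>0$. Its words are independent draws from $\theta:=\alpha\mu_S+\beta\nu_T$.
- A background document draws $t$ with probability $u_t>0$. Its words are independent draws from $\nu_t$.

This is the model of [1, Appendix E], with independence and positivity assumptions like those in the main model of that paper. We write $p_s$ and $q_t$ for the marginals of the table $w$, and $\pi_s(t):=w_{st}/p_s$. The moments are

$$M_\ell^{\mathsf f}:=\mathbb E[\theta^{\otimes\ell}],\qquad M_\ell^{\mathsf b}:=\sum_t u_t\,\nu_t^{\otimes\ell}.$$

Each is the law of an $\ell$-word document, so it determines the moments of lower order.

Let $\Omega:=\bigcup_t\operatorname{supp}(\nu_t)$ be the set of background words. The *overlap* of a model is $\max_s\mu_s(\Omega)$. The *error* of estimates $\hat\mu_1,\dots,\hat\mu_k\in\mathbb R^D$ is $\max_s\|\hat\mu_s-\mu_s\|_1$, minimized over relabelings. Define

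$$\mathcal R_{k,m}(\eta):=\inf_{\hat\mu}\ \sup_{\text{overlap}\,\le\,\eta}\ \text{error of }\hat\mu(M_3^{\mathsf f},M_2^{\mathsf b}).$$

The infimum is over all functions of the exact moments, and the supremum is over models on any vocabulary. In this notation, the guarantee of [1] gives $\mathcal R_{k,m}(0)=0$.

The model is a factorial mixture [4] with dependent factors. When additive components are independent, cumulants separate them, as in rich component analysis [5] and contrastive ICA [6]. That independence is unavailable here. Jaffe et al. [7] allow dependent binary factors. They obtain candidates from third moments, in exponential time in general, and filter them using the full distribution of the data. Kivva et al. [8] allow dependent discrete factors, but assume an oracle for the mixture components.

One can also treat the $km$ blends as unrelated topics. The four blends formed from two foreground and two background topics are linearly dependent, so the usual tensor method [2] does not apply. The general identifiability bounds of [9, 10] then call for documents of length proportional to $km$.

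### 2.1 Moment decompositions

We write $M(a,b,c)$ for a tensor evaluated at three vectors, with $I$ marking an index left free. The operator $\operatorname{Sym}$ averages over permutations of the indices. We use the following known result ([2, Theorems 4.3 and 5.1], with the whitening step analyzed as in [3]).

**Fact 1.** *Let $v_1,\dots,v_r$ be linearly independent and let $c$ be a positive probability vector. The tensors $\sum_i c_iv_i^{\otimes2}$ and $\sum_i c_iv_i^{\otimes3}$ determine the pairs $(c_i,v_i)$ up to order. Moreover, there is a polynomial $P$ with the following property. Suppose $B$ bounds $r$, every $\|v_i\|$ and $1/c_i$, and $1/\sigma_{\min}([v_1|\cdots|v_r])$. Given the two tensors with Frobenius error $\varepsilon\le1/P(B)$, a randomized polynomial-time algorithm finds the pairs to accuracy $\varepsilon P(B)$ with probability at least $0.99$.*

Define

$$\bar\theta_s:=\mathbb E[\theta\mid S=s],\qquad \Sigma_s:=\operatorname{Cov}(\nu_T\mid S=s),\qquad \kappa:=\mathbb E\big[(\nu_T-\mathbb E[\nu_T\mid S])^{\otimes3}\big].$$

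The next proposition (proved in Appendix A) describes what the foreground moments contain. Its first step is the projection of [1].

**Proposition 1.** *From $M_3^{\mathsf f}$ and $M_2^{\mathsf b}$ one can compute $\kappa$ and, up to order, the triples $(p_s,\bar\theta_s,\Sigma_s)$ together with vectors $\psi_s$ satisfying $\langle\psi_s,\theta\rangle=\mathbf 1\{S=s\}$. Conversely,*

$$M_3^{\mathsf f}=\sum_s p_s\Big(\bar\theta_s^{\otimes3}+3\beta^2\operatorname{Sym}(\bar\theta_s\otimes\Sigma_s)\Big)+\beta^3\kappa. \tag{1}$$

Thus the learner sees a mean and a covariance for each foreground topic, but only one pooled third moment. Since

$$\bar\theta_s=\alpha\mu_s+\beta\,\mathbb E[\nu_T\mid S=s], \tag{2}$$

finding $\mu_s$ is the same as finding the conditional mean of the background.

## 3 A lower bound for small backgrounds

Let $\eta_0:=\min\{1/2,\ \beta/(4\alpha)\}$. For the proportion $\alpha=0.9$ used as an example in [1], this is $1/36$.

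**Proposition 2 (Exact minimax error).** *If $k\ge m\ge2$ and $0<\eta\le\eta_0$, then*

$$\mathcal R_{k,m}(\eta)=\eta.$$

*In particular, there are two models of overlap $\eta$ on $k+4m(m-1)$ words that have the same $M_3^{\mathsf f}$ and $M_2^{\mathsf b}$, and such that every foreground topic of one is at $\ell_1$ distance at least $2\eta$ from every foreground topic of the other.*

Error $\eta$ is attained by restricting $\bar\theta_s/\alpha$ to the words outside $\Omega$. The proposition says that this cannot be improved, even by a constant factor. The two models satisfy the usual regularity conditions. Every foreground topic has an anchor word of probability $1-\eta$, all pair weights are at least $1/(4km^2)$, and the models share the same $p$, $q$ and $u$.

**Rotating a polygon.** By (1) and (2), we need to move the conditional means of the background while preserving every conditional covariance and the pooled third moment. We place foreground labels on one regular $m$-gon and background labels on a rotated copy. For $\delta\in(0,1)$ and $r,t\in\mathbb Z_m$, put

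$$\omega:=e^{2\pi i\delta},\qquad z_r:=e^{2\pi ir/m},\qquad \zeta_t:=e^{2\pi i(t+\delta)/m}.$$

The labels are coupled by the Fejér kernel, and each background label is mapped to a point of $\mathbb C^{m-1}$:

$$F_\delta(t\mid r):=\frac1{m^2}\Big|\sum_{j=0}^{m-1}(\zeta_t/z_r)^j\Big|^2=\frac{\sin^2(\pi\delta)}{m^2\sin^2(\pi(t-r+\delta)/m)},\qquad g_t^\delta:=\Big(\frac{\zeta_t^{\,j}}{1-\omega}\Big)_{j=1}^{m-1}.$$

**Proposition 3 (Moment-preserving rotation).** *Each $F_\delta(\cdot\mid r)$ is a positive probability vector. Let $R$ be uniform on $\mathbb Z_m$, and let $T\sim F_\delta(\cdot\mid R)$. Then*

$$\mathbb E[g_T^\delta\mid R=r]=h_r+\cot(\pi\delta)\,v_r,\qquad h_r(j):=\Big(\frac12-\frac jm\Big)z_r^j,\quad v_r(j):=\frac i2z_r^j.$$

*Regard $X:=g_T^\delta-\mathbb E[g_T^\delta\mid R]$ as a real random vector. Neither its conditional covariances given $R$ nor its unconditional third moment depends on $\delta$.*

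As the polygon turns, each conditional mean slides along a line, and the foreground topics can absorb this motion. The background covariance does change with $\delta$, but it agrees at $\delta$ and $1-\delta$. Appendix B proves both propositions.

The weights $F_\delta$ are classical. They are the outcome probabilities of quantum phase estimation [11], and the squared inner products between two Clark bases [12]. The idea of turning a polygon while a compressed operator stays fixed comes from the Poncelet property of unitary dilations [13]. What the construction here adds is the invariance of the pooled third moment.

## 4 A spectral estimator for rich backgrounds

We now recover the conditional means when $k<m$. Let $n:=m-1$ and $H:=\operatorname{span}\{\nu_t-\nu_{t'}\}$. Every $\Sigma_s$ has range $H$, because $\pi_s$ is positive. Choose $W\in\mathbb R^{n\times D}$ with row space $H$ such that the matrices $C_s:=W\Sigma_sW^\top$ satisfy $\sum_sp_sC_s=I$. Put $\tilde\kappa(a,b,c):=\kappa(W^\top a,W^\top b,W^\top c)$. All of these are computable by Proposition 1. The unknowns are

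$$\bar\nu:=\sum_tq_t\nu_t,\qquad y_t:=W(\nu_t-\bar\nu),\qquad d_s^*:=\mathbb E[y_T\mid S=s].$$

The tuple $d^*$ lies in $\mathcal D:=\{d\in(\mathbb R^n)^k:\sum_sp_sd_s=0\}$.

**Using symmetry.** On the vertices of a simplex, every quadratic function agrees with an affine one. This expresses each conditional third moment through the conditional mean and covariance, reflecting the quadratic variance function of the multinomial family [14]. The resulting expression is not visibly symmetric in its indices. Requiring it to be symmetric gives *linear* equations for $d^*$.

For $d\in\mathcal D$ and $a,b,c\in\mathbb R^n$, define

$$\begin{aligned}
Z_s(a,b)&:=\langle d_s,a\rangle b-\sum_rp_r\langle d_r,a\rangle C_rb,\\
(\mathcal Ld)_s(a,b,c)&:=\langle Z_s(a,b)+Z_s(b,a),C_sc\rangle-\langle Z_s(a,c)+Z_s(c,a),C_sb\rangle,\\
\mathcal G_s(a,b,c)&:=\tilde\kappa(a,b,C_sc)-\tilde\kappa(a,c,C_sb).
\end{aligned}$$

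For a tuple $A=(A_s)$ of vectors or tensors, let $\|A\|_p^2:=\sum_sp_s\|A_s\|_F^2$.

**Proposition 4 (Linear system).** *In every model, $\mathcal Ld^*=\mathcal G$. Furthermore:*

*(a) If $k<m$, then $\|\mathcal Ld\|_p\ge\lambda\|d\|_p$ for all $d\in\mathcal D$, where $\lambda:=\min_{s,t}w_{st}/(p_sq_t)$.*

*(b) If $m\ge3$ and $k$ is arbitrary, then $\mathcal L$ is injective on $\mathcal D$ for all product tables $w_{st}=p_sq_t$, and for Lebesgue-almost every table $w$.*

The constant $\lambda$ measures only the dependence between the two labels. It equals one when they are independent.

We need one more observation. Suppose $m\ge3$ affinely independent points are known up to a common translation. Then we know the linear parts $f_t$ of their barycentric coordinate functions. If a distribution with positive weights $c_t$ on these points has covariance $\Sigma$, then $A_{tt'}:=-f_t^\top\Sigma f_{t'}$ equals $c_tc_{t'}$ for $t\ne t'$, since the indicators of $t$ and $t'$ have covariance $-c_tc_{t'}$. Hence

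$$c_t=\sqrt{A_{tt'}A_{tt''}/A_{t't''}}\qquad\text{for distinct }t,t',t''. \tag{3}$$

---

**Algorithm 1** Blended Topic Model estimator

**input** $M_2^{\mathsf f},M_3^{\mathsf f},M_1^{\mathsf b},M_2^{\mathsf b}$, or estimates of them; $k,m,\alpha$.
**output** Foreground topics $\mu_1,\dots,\mu_k$.

1. Compute $p_s,\bar\theta_s,\Sigma_s,\kappa$ by Proposition 1, and then $W,C_s,\tilde\kappa$.
2. Let $d$ minimize $\|\mathcal Ld-\mathcal G\|_p$ over $\mathcal D$.
3. Form the moments of $y_T$: the mean is $0$, the second moment is $I+\sum_sp_sd_s^{\otimes2}$, and the third is $\tilde\kappa+\sum_sp_s\big(d_s^{\otimes3}+3\operatorname{Sym}(d_s\otimes C_s)\big)$. Apply Fact 1 to the vector $(1,y_T)\in\mathbb R^m$ to obtain the $y_t$.
4. Obtain $u$ from (3), using the points $y_t$ and the covariance $W(M_2^{\mathsf b}-M_1^{\mathsf b}\otimes M_1^{\mathsf b})W^\top$.
5. Set $\bar\nu:=M_1^{\mathsf b}-W^\dagger\sum_tu_ty_t$, and return $\mu_s:=\big(\bar\theta_s-\beta(\bar\nu+W^\dagger d_s)\big)/\alpha$.

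---

### 4.1 Recovery and robustness to sampling

Let $\sigma$ be the smallest singular value of the matrix of all $k+m$ topics, and put

$$B:=\max\{k+m,\ 1/\alpha,\ 1/\beta,\ 1/\sigma,\ 1/w_{\min},\ 1/u_{\min}\}.$$

**Proposition 5 (Recovery).** *If $m\ge3$ and $\mathcal L$ is injective, then $M_3^{\mathsf f}$ and $M_2^{\mathsf b}$ determine the whole model up to relabeling, and Algorithm 1 returns its foreground topics. In particular, if $2\le k<m$, then*

$$\mathcal R_{k,m}(\eta)=0\qquad\text{for every }\eta\in[0,1].$$

*For $2\le k<m$ and $\varepsilon\in(0,1)$, it suffices to have $\operatorname{poly}(B)/\varepsilon^2$ three-word foreground documents and as many two-word background documents. Algorithm 1 then finds every $\mu_s$ to Euclidean accuracy $\varepsilon$ with probability at least $0.9$, in time $\operatorname{poly}(D,B,1/\varepsilon)$.*

The proofs of Propositions 4 and 5 are in Appendix C.

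## 5 Longer documents

Say that the orders $(\ell_{\mathsf f},\ell_{\mathsf b})$ *suffice* for $(k,m)$ if any two models with the same $M^{\mathsf f}_{\ell_{\mathsf f}}$ and $M^{\mathsf b}_{\ell_{\mathsf b}}$ have the same set of foreground topics.

**Proposition 6 (Minimal orders).** *Let $k,m\ge2$. A pair of orders suffices if and only if it is coordinatewise at least one of the pairs listed below.*

| Numbers of topics | Minimal $(\ell_{\mathsf f},\ell_{\mathsf b})$ |
|---|---|
| $k<m$ | $(3,2)$ |
| $3\le m\le k$ | $(3,3)$ and $(4,2)$ |
| $m=2$ | $(4,3)$ |

With two background topics, three foreground words fail even if the background is known exactly. This failure has a statistical form that does not rely on specially tuned weights.

**Proposition 7 (Two background topics).** *Let $m=2$. Fix any positive probability vector $p\in\mathbb R^k$ and any $\eta_1,\dots,\eta_k\in(0,\eta_0]$. There are $2^k$ models with foreground marginal $p$, masses $\mu_s(\Omega)=\eta_s$, and a common background, for which the following holds. Choose one uniformly at random, and give an estimator the background model and $N$ three-word foreground documents. The probability that its error is below $\min_s\eta_s$ is at most $(N+1)/2^k$.*

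As $p$ and the $\eta_s$ vary, the tables used in Proposition 7 cover an open set. Both propositions are proved in Appendix D.

## 6 Discussion

For linearly independent topics and positive pair weights, the moments used in [1, Appendix E] identify the foreground topics in every model exactly when $k<m$. When $k\ge m$ and the overlap is small, the overlapping mass is entirely lost in the worst case. A rich background helps because it leaves a direction orthogonal to all errors in the conditional means, and the symmetry equations in that direction force the errors to vanish.

The lower bounds concern the blended model and the stated moment orders. They do not affect the single-topic model in the body of [1]. For $m\ge3$ they are worst-case statements, since the exceptional tables form a null set. We have not classified those tables, optimized the polynomial in Proposition 5, or tested Algorithm 1 on data. Tables with zero entries also remain to be studied.

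## A Proof of Proposition 1

Write $\theta=\bar\theta_S+\beta(\nu_T-\mathbb E[\nu_T\mid S])$. The second term has conditional mean zero, so expanding the third tensor power gives (1).

Let $\Pi$ be the orthogonal projector onto the range of $M_2^{\mathsf b}$, which is $\operatorname{span}\{\nu_t\}$. Then $(I-\Pi)\theta=\alpha(I-\Pi)\mu_S$. The $k$ vectors $\alpha(I-\Pi)\mu_s$ are linearly independent. Fact 1, applied to the projected foreground moments, gives these vectors and the $p_s$.

Let $\psi_1,\dots,\psi_k$ be the dual basis within their span. Since $\psi_s=(I-\Pi)\psi_s$, we have $\langle\psi_s,\theta\rangle=\mathbf 1\{S=s\}$. Therefore

$$M_2^{\mathsf f}\psi_s=p_s\bar\theta_s,\qquad M_3^{\mathsf f}(I,I,\psi_s)=p_s(\bar\theta_s^{\otimes2}+\beta^2\Sigma_s).$$

These equations give $\bar\theta_s$ and $\Sigma_s$, and then (1) gives $\kappa$. ∎

## B The lower bound

*Proof of Proposition 3.* For fixed $r$, the ratio $\xi=\zeta_t/z_r$ runs over the $m$-th roots of $\omega$. Its weight is positive and equals

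$$m^{-2}\sum_{|l|<m}(m-|l|)\,\xi^l,$$

which does not otherwise depend on $r$. The sum of $\xi^a$ over these roots is $m\omega^{a/m}$ if $m$ divides $a$, and zero otherwise. So in the weighted sum of $\xi^j$ with $0\le j\le m$, only $l=-j$ and $l=m-j$ contribute, and

$$\mathbb E[\xi^j]=\frac{m-j}{m}+\frac jm\,\omega=1-(1-\omega)\frac jm\qquad(0\le j\le m). \tag{4}$$

The case $j=0$ shows that the weights sum to one. It follows also that $\xi:=\zeta_T/z_R$ is independent of $R$. The formula for the conditional mean follows from (4) and $1/(1-\omega)=\tfrac12+\tfrac i2\cot(\pi\delta)$.

For $1\le j\le m-1$, put $Y_j:=(\xi^j-1)/(1-\omega)$. Then $\mathbb EY_j=-j/m$ and

$$X_j=z_R^j\,(Y_j+j/m).$$

The right side of (4) is affine in $j$, so its second and third differences vanish. That is,

$$\mathbb E[Y_jY_{j'}]=0\ \text{ if }j+j'\le m,\qquad \mathbb E[Y_jY_{j'}Y_{j''}]=0\ \text{ if }j+j'+j''\le m.$$

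Expanding the products and using $z_R^m=1$, we obtain

$$\begin{aligned}
\mathbb E[X_jX_{j'}\mid R]&=-z_R^{j+j'}\,\frac{jj'}{m^2}&&(j+j'\le m),\\
\mathbb E[X_jX_{j'}X_{j''}]&=-\frac{2jj'j''}{m^3}&&(j+j'+j''=m).
\end{aligned} \tag{5}$$

Neither expression involves $\delta$.

For the remaining indices, $\zeta_t^m=\omega$ gives

$$\overline{g_t^\delta(j)}=-g_t^\delta(m-j),\qquad\text{and hence}\qquad\overline{X_j}=-X_{m-j}. \tag{6}$$

Conjugating (5) therefore handles pairs with $j+j'>m$ and triples with $j+j'+j''=2m$. For every other triple, $m$ does not divide $j+j'+j''$. Its moment is zero, because $\xi$ is independent of $R$ and $\mathbb E[z_R^{j+j'+j''}]=0$.

Finally, (6) expresses the real and imaginary parts of $X_j$ as fixed linear combinations of $X_j$ and $X_{m-j}$. The real moments are thus also independent of $\delta$. ∎

*Proof of Proposition 2.*

**Upper bound.** The set $\Omega$ is the support of $M_1^{\mathsf b}$. Let $\hat\mu_s$ equal $\bar\theta_s/\alpha$ outside $\Omega$ and zero on $\Omega$. By (2), $\|\hat\mu_s-\mu_s\|_1=\mu_s(\Omega)\le\eta$.

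**Vocabulary.** Take $k$ anchor words, with indicator vectors $e_1,\dots,e_k$. Take also $L:=4m(m-1)$ words $(j,\varphi)$, where $1\le j\le m-1$ and $\varphi^{4m}=1$. Let $U$ be uniform on these $L$ words. Define a real-linear map $\Phi:\mathbb C^{m-1}\to\mathbb R^{k+L}$ by

$$(\Phi g)(j,\varphi):=\operatorname{Re}(\varphi\,g(j))/L,$$

with zero entries at the anchors. The map is injective, and the entries of $\Phi g$ sum to zero.

Each $2v_r(j)$ is a $4m$-th root of unity. Hence $\rho:=\|\Phi v_r\|_1$ is half the average of $|\operatorname{Re}\varphi|$ over these roots, and does not depend on $r$. The average of $(\operatorname{Re}\varphi)^2$ is $1/2$, so $\rho\ge1/4$. Consequently

$$\tau:=\frac{\alpha\eta}{\beta\rho}\le1.$$

**Models.** Choose a map $r:[k]\to\mathbb Z_m$ whose fibers have sizes as equal as possible. It is onto because $k\ge m$. Put $p_s:=1/(m\,|r^{-1}(r(s))|)$, so that $R:=r(S)$ is uniform.

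For $x\in[-1,1]$, choose $\delta\in(0,1)$ with $\cot(\pi\delta)=x\tau$, and set

$$\begin{aligned}
\mu_s^x&:=(1-\eta)e_s+\frac\eta\rho\Big(|\Phi v_{r(s)}|-x\,\Phi v_{r(s)}\Big),&\nu_t^x&:=U+\Phi g_t^\delta,\\
w_{st}^x&:=p_sF_\delta(t\mid r(s)),&u_t&:=1/m,
\end{aligned}$$

where the absolute value is taken entrywise.

We check that this is a model. We have $\sin^2(\pi\delta)=1/(1+x^2\tau^2)\ge1/2$, so $|g_t^\delta(j)|=1/(2\sin\pi\delta)<1$. Thus each $\nu_t^x$ is a probability vector supported on all $L$ non-anchor words. Each $\mu_s^x$ is a probability vector with mass $\eta$ on those words. Since $p_s\ge1/(2k)$ and $F_\delta\ge1/(2m^2)$, all pair weights are at least $1/(4km^2)$.

In any linear relation among the topics, the anchors force the coefficients of the $\mu_s^x$ to vanish. A relation $\sum_t\gamma_t\nu_t^x=0$ then gives $\sum_t\gamma_t\zeta_t^j=0$ for $0\le j\le m-1$. This is a nonsingular Vandermonde system, so the topics are linearly independent.

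**Foreground moments.** By Proposition 3 and the choice of $\tau$,

$$\begin{aligned}
\bar\theta_s&=\alpha\mu_s^x+\beta\big(U+\Phi h_{r(s)}+x\tau\,\Phi v_{r(s)}\big)\\
&=\alpha\mu_s^0+\beta\big(U+\Phi h_{r(s)}\big).
\end{aligned}$$

Also $\nu_T^x-\mathbb E[\nu_T^x\mid S]=\Phi X$, so $\Sigma_s$ and $\kappa$ do not depend on $x$. By (1), the whole family has the same $M_3^{\mathsf f}$.

**Background moments.** Under uniform $t$, the mean of $g_t^\delta$ is zero, and

$$\frac1m\sum_tg_t^\delta(j)\,g_t^\delta(j')=\frac{\omega}{(1-\omega)^2}\mathbf 1\{j+j'=m\}=-\frac{1+x^2\tau^2}{4}\mathbf 1\{j+j'=m\}.$$

By (6), these numbers determine the real covariance. Hence the models $x=1$ and $x=-1$ have the same $M_2^{\mathsf b}$.

**Separation.** We have $\|\mu_s^1-\mu_s^{-1}\|_1=2\eta$. For $s\ne s'$, the anchors give $\|\mu_s^1-\mu_{s'}^{-1}\|_1\ge2(1-\eta)\ge2\eta$. An estimator returns the same output on both models. By the triangle inequality, its error is at least $\eta$ on one of them. ∎

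## C Analysis of the estimator

*Proof of Proposition 4.*

**The equations.** The points $y_1,\dots,y_m$ are affinely independent in $\mathbb R^{m-1}$. For any $a,b$, there is therefore a vector $\Gamma(a,b)$ such that

$$\langle a,y_t\rangle\langle b,y_t\rangle-\langle\Gamma(a,b),y_t\rangle$$

does not depend on $t$. Let $K_s$ be the third central moment of $y_T$ given $S=s$. Then

$$\begin{aligned}
K_s(a,b,c)&=\operatorname{Cov}\big(\langle a,y_T-d_s^*\rangle\langle b,y_T-d_s^*\rangle,\ \langle c,y_T\rangle\ \big|\ S=s\big)\\
&=\big\langle\Gamma(a,b)-\langle d_s^*,a\rangle b-\langle d_s^*,b\rangle a,\ C_sc\big\rangle.
\end{aligned}$$

Average over $s$, using $\sum_sp_sK_s=\tilde\kappa$ and $\sum_sp_sC_s=I$:

$$\tilde\kappa(a,b,c)=\Big\langle\Gamma(a,b)-\sum_rp_r\big(\langle d_r^*,a\rangle C_rb+\langle d_r^*,b\rangle C_ra\big),\ c\Big\rangle.$$

Replacing $c$ by $C_sc$ here and subtracting eliminates $\Gamma$. With $Z_s$ formed from $d^*$, we get

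$$K_s(a,b,c)=\tilde\kappa(a,b,C_sc)-\langle Z_s(a,b)+Z_s(b,a),C_sc\rangle.$$

The identity $K_s(a,b,c)=K_s(a,c,b)$ is now exactly $\mathcal Ld^*=\mathcal G$.

**Part (a).** We first show $C_s\succeq\lambda I$. Let $f(t):=\langle b,y_t\rangle$. Since $\pi_s(t)\ge\lambda q_t$, the law of total variance gives

$$b^\top C_sb=\operatorname{Var}_{\pi_s}f\ \ge\ \lambda\operatorname{Var}_qf\ \ge\ \lambda\sum_rp_r\operatorname{Var}_{\pi_r}f=\lambda\|b\|^2.$$

Now fix $d\in\mathcal D$. The vectors $d_s$ span at most $k-1<n$ dimensions, so some unit vector $a$ is orthogonal to all of them. This is the only use of $k<m$. For this $a$, we have $Z_s(a,\cdot)=0$, and so

$$(\mathcal Ld)_s(a,a,b)=-\langle Z_s(b,a),C_sa\rangle.$$

Abbreviate $Z_s:=Z_s(b,a)=\langle d_s,b\rangle a-v$, where $v:=\sum_rp_r\langle d_r,b\rangle C_ra$. Then $\sum_sp_sC_sZ_s=v-v=0$. Therefore

$$\begin{aligned}
-\sum_sp_s\langle d_s,b\rangle(\mathcal Ld)_s(a,a,b)&=\sum_sp_s\langle Z_s,C_s(Z_s+v)\rangle\\
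&=\sum_sp_s\langle Z_s,C_sZ_s\rangle\\
&\ge\lambda\sum_sp_s\|Z_s\|^2\\
&=\lambda\Big(\sum_sp_s\langle d_s,b\rangle^2+\|v\|^2\Big).
\end{aligned}$$

The last equality uses $\sum_sp_sd_s=0$. Summing over $b$ in an orthonormal basis and applying Cauchy–Schwarz gives

$$\lambda\|d\|_p^2\le-\sum_sp_s(\mathcal Ld)_s(a,a,d_s)\le\|d\|_p\,\|\mathcal Ld\|_p.$$

**Part (b).** For a product table, $C_s=I$ and $Z_s(a,b)=\langle d_s,a\rangle b$. Given a unit vector $b$, choose a unit vector $a\perp b$, which is possible since $n\ge2$. Then $(\mathcal Ld)_s(a,a,b)=-\langle d_s,b\rangle$, so $\mathcal L$ is injective.

For a general table, change coordinates so that the $y_t$ become a translate of a fixed simplex. Let $C_s^0$ be the conditional covariances in these coordinates, and let $\bar C:=\sum_sp_sC_s^0$. After the corresponding invertible changes in $d_s,a,b,c$, the quantity $\langle Z_s(a,b),C_sc\rangle$ becomes

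$$\langle d_s,a\rangle\,b^\top C_s^0c-\sum_rp_r\langle d_r,a\rangle\,b^\top C_r^0\bar C^{-1}C_s^0c.$$

Eliminate $d_k$ using the constraint that defines $\mathcal D$. Then $\mathcal L$ is equivalent to a matrix whose entries are rational functions of $w$ alone. Some maximal minor is nonzero at a product table, so it vanishes only on a null set. ∎

*Proof of Proposition 5.*

**Exact moments.** If $\mathcal L$ is injective, step 2 returns $d^*$. The formulas in step 3 follow by conditioning on $S$. The vectors $(1,y_t)$ are linearly independent and have positive weights $q_t$, so Fact 1 recovers them.

The matrix in step 4 is the covariance of the $y_t$ under the weights $u$, so (3) returns $u$. Since $W^\dagger W$ projects onto $H$, we have $W^\dagger y_t=\nu_t-\bar\nu$ and $W^\dagger d_s^*=\mathbb E[\nu_T\mid S=s]-\bar\nu$. Step 5 is then correct by (2).

The remaining parameters are $\nu_t=\bar\nu+W^\dagger y_t$ and $w_{st}=p_s\pi_s(t)$, where $\pi_s$ is the vector of barycentric coordinates of $d_s^*$. If $2\le k<m$, then $m\ge3$ and Proposition 4(a) supplies injectivity.

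**Conditioning.** Assume $k<m$. The quantities that the algorithm inverts satisfy the following bounds.

1. The smallest nonzero eigenvalue of $M_2^{\mathsf b}$ is at least $u_{\min}\sigma^2$.
2. The matrix with columns $\alpha(I-\Pi)\mu_s$ has smallest singular value at least $\alpha\sigma$. Indeed, $(I-\Pi)\sum_s\gamma_s\mu_s$ is a combination of all the topics whose coefficient vector has norm at least $\|\gamma\|$.
3. The nonzero eigenvalues of $\sum_sp_s\Sigma_s$ lie in $[w_{\min}\sigma^2,1]$. The upper bound holds because $\|\nu_t\|\le1$. For the lower bound, let $V:=[\nu_1|\cdots|\nu_m]$, and write a unit vector $x\in H$ as $V\gamma$ with $\gamma\perp\mathbf 1$ and $\|\gamma\|\le1/\sigma$. For every scalar $c$,
$$1=\langle\gamma,V^\top x-c\mathbf 1\rangle\le\|V^\top x-c\mathbf 1\|/\sigma.$$
Since $\pi_s(t)\ge w_{\min}$, this gives $x^\top\Sigma_sx\ge w_{\min}\sigma^2$.
4. The constant in Proposition 4(a) satisfies $\lambda\ge w_{\min}$.
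5. The matrix with columns $(1,y_t)$ has smallest singular value at least $\sigma/2$. To see this, put $c:=\sum_t\gamma_t$, so that $\sum_t\gamma_ty_t=WV(\gamma-cq)$. By item 3, $W$ does not shrink vectors in $H$. Hence $\|\gamma\|\le|c|+\|\sum_t\gamma_ty_t\|/\sigma$.
6. The weights $p_s$ and $q_t$ are at least $w_{\min}$, and the numbers $A_{tt'}$ in step 4 are at least $u_{\min}^2$.

All intermediate quantities therefore have Frobenius norm at most $\operatorname{poly}(B)$.

**Estimated moments.** On noisy input, symmetrize the moments, and compute $\Pi$ and $W$ from the top $m$ and $n$ eigenpairs, respectively. Eliminate $d_k$ before solving the least-squares problem.

The algorithm is a composition of a fixed number of stages. Each is a multilinear operation, a spectral projection, a full-rank pseudoinverse or inverse square root, formula (3), or a call to Fact 1. By items 1–6, standard perturbation bounds [15] and Fact 1, each stage multiplies an input error by at most $\operatorname{poly}(B)$, provided that the error is at most $1/\operatorname{poly}(B)$. Here labels are matched after each call to Fact 1. The estimated $W$ is compared with the nearest exact whitening matrix, which is legitimate because the exact analysis holds for every choice of $W$.

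Thus sufficiently small moment errors $\varepsilon'$ give topic errors at most $\operatorname{poly}(B)\varepsilon'$, with probability at least $0.98$.

Estimate each input moment by averaging the indicator tensors of $N$ independent documents. Its mean squared Frobenius error is at most $1/N$. By Markov's inequality, all four errors are at most $\sqrt{50/N}$ with probability at least $0.92$. Taking $N=\operatorname{poly}(B)/\varepsilon^2$ proves the sample bound. Every stage runs in polynomial time. ∎

## D Document lengths

*Proof of Proposition 7.* Take $D=k+2$, $\nu_1=e_{k+1}$, $\nu_2=e_{k+2}$ and uniform $u$. Put $\Delta:=\nu_1-\nu_2$ and $\epsilon_s:=\alpha\eta_s/(2\beta)\le1/8$. For $\chi\in\{\pm1\}^k$, define

$$\pi_s:=\big(\tfrac12+\chi_s\epsilon_s,\ \tfrac12-\chi_s\epsilon_s\big),\qquad \mu_s:=(1-\eta_s)e_s+\frac{\eta_s}2(\nu_1+\nu_2-\chi_s\Delta).$$

These are valid models. Neither $\bar\theta_s$ nor $\Sigma_s=(\tfrac14-\epsilon_s^2)\Delta^{\otimes2}$ depends on $\chi$, while

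$$\kappa=-2\sum_sp_s\chi_s\epsilon_s\big(\tfrac14-\epsilon_s^2\big)\,\Delta^{\otimes3}. \tag{7}$$

By (1), the $2^k$ three-word laws lie on a line. Let $P_-$ and $P_+$ be the two extreme ones. In each model, a document can be generated by tossing a coin whose bias depends on $\chi$, and then drawing from $P_-$ or $P_+$.

Let $J\in\{0,\dots,N\}$ be the number of heads in the $N$ tosses. Given $J$, the law of the sample does not depend on $\chi$. So for any estimator $\hat\chi$,

$$\sum_\chi\Pr\nolimits_\chi(\hat\chi=\chi)=\sum_{j=0}^N\sum_\chi\Pr\nolimits_\chi(J=j)\Pr(\hat\chi=\chi\mid J=j)\le N+1.$$

If $\chi_s\ne\chi'_s$, then the $s$-th topic of model $\chi$ is at distance at least $2\eta_s$ from every foreground topic of model $\chi'$. An estimate with error below $\min_s\eta_s$ therefore determines $\chi$. Dividing the last display by $2^k$ proves the claim. ∎

*Proof of Proposition 6.*

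**Sufficiency.** Proposition 5 covers the orders $(3,2)$ when $k<m$.

For orders $(3,3)$ and $m\ge3$, Fact 1 recovers the $\nu_t$ from the background. Formula (3), applied to $\Sigma_s$, gives $\pi_s$. Then (2) gives $\mu_s$.

Now let $\ell_{\mathsf f}=4$ and $\ell_{\mathsf b}\ge2$. The tensors $M_3^{\mathsf f}(I,I,\psi_s)/p_s$ and $M_4^{\mathsf f}(I,I,I,\psi_s)/p_s$ are the second and third moments of $\theta$ given $S=s$. For fixed $s$, the $m$ blends $\alpha\mu_s+\beta\nu_t$ are linearly independent, so Fact 1 recovers them. Their unweighted average is $\alpha\mu_s+\beta\nu^\circ$, where $\nu^\circ:=m^{-1}\sum_t\nu_t$. It remains to find $\nu^\circ$.

If $\ell_{\mathsf b}\ge3$, Fact 1 gives it directly. If $m\ge3$, the blends for $s=1$ give the $\nu_t$ up to a common translation. Formula (3) then gives $u$ from the background covariance, and $M_1^{\mathsf b}$ fixes the translation.

**Necessity.** In the first two cases below, start from linearly independent topics with strictly positive entries. Small perturbations by zero-sum vectors preserve both properties.

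*No pair with $\ell_{\mathsf f}\le2$ suffices.* Take a product table with uniform $p$, and write $\mu_1=c+v$ and $\mu_2=c-v$. For $\gamma\ne1$ close to one, replace these topics by $c+\gamma v$ and $c-v/\gamma$, with marginal weights

$$\frac{2}{k(1+\gamma^2)}\qquad\text{and}\qquad\frac{2\gamma^2}{k(1+\gamma^2)}.$$

Keep $S$ and $T$ independent. The first two moments of $\mu_S$ are unchanged, so $M_2^{\mathsf f}$ is unchanged. The background is untouched.

*No pair with $\ell_{\mathsf b}\le1$ suffices, and for $m=2$ no pair with $\ell_{\mathsf b}\le2$ suffices.* Let $\Delta:=\nu_1-\nu_2$, and choose $u$ with $u_1-u_2=\epsilon$ for a small $\epsilon>0$. Add $\epsilon\Delta$ to every $\nu_t$, subtract $\epsilon\beta\Delta/\alpha$ from every $\mu_s$, and exchange $u_1$ and $u_2$. The law of $\theta$ and the background mean are unchanged. If $m=2$, so is the background covariance $u_1u_2\Delta^{\otimes2}$.

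*For $m=2$, no pair with $\ell_{\mathsf f}\le3$ suffices.* In the construction for Proposition 7, take equal $\eta_s$, $p_1=1/2$, and $\chi=(1,-1,\dots,-1)$. By (7), both $\chi$ and $-\chi$ give $\kappa=0$. These two models have the same $M_3^{\mathsf f}$ and the same background, but different foreground topics.

Finally, Proposition 2 excludes $(3,2)$ when $k\ge m$. Together these cases exclude every pair that does not dominate an entry of the table. ∎
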